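\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\begin{center}
{\Large\bf Monotonicity in the Sample Size of the Length of Confidence Intervals in Exponential Families}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{Summary}
Kagan and Malinovsky proved that, at high enough confidence levels, an extra observation shortens on average the standard interval for the gamma scale parameter. We extend this theorem to the mean of every regular continuous exponential family with bounded skewness. For log-concave populations it holds for every sample size at every level of $95\%$ or more. In the gamma case, even $\sqrt n$ times the mean length decreases, at all levels. Their question about the natural parameter of an arbitrary exponential family has a negative answer at every level.\\
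\noindent{\it Key words:} Convex order; Gamma quantiles; Log-concavity; Natural exponential family

\section{Introduction and Lemmas}
Whether one more observation lowers the risk of a standard procedure is known only in particular cases. For point estimation, see Kagan et al.\ (2013) on Pitman estimators and Sellke and Yin (2025) on maximum likelihood. For interval estimation, Kagan and Malinovsky (2013) took the mean length $L_n$ as the risk. Their main theorem concerns the equal-tailed interval of level $1-\alpha$ for the scale parameter of a gamma distribution with known shape $a$. It states that $L_{n+1}<L_n$ when $\alpha$ is below a threshold $\alpha^*(n,a)$. The proof uses a scale pivot and the single crossing of two gamma distribution functions. They asked whether monotonicity holds for the natural parameter of every natural exponential family (NEF). We know of no earlier answer to this question.

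Let $F$ be a measure without atoms whose support is an interval, and let
$$dP_\theta(x)=e^{\theta x-\psi(\theta)}\,dF(x),\qquad \theta\in\Theta=\{\psi<\infty\},$$
where $\Theta$ is nonempty and open. All families below are of this kind. Put $\mu=\psi'$ and $\sigma^2=\psi''$. The family has {\it skewness bounded by} $B>0$ if $|\psi'''|\le B\sigma^3$ on $\Theta$. Throughout,
$$p=\alpha/2,\qquad q=1-p,\qquad \ell=\log(1/p).$$
Let $T_n$ be the sum of $n$ independent observations, and define $t_n(\theta,u)$ by $P_\theta(T_n>t_n(\theta,u))=u$. The standard intervals for $\theta$ and for the mean are
$$I_n=\{\zeta\in\Theta:\ t_n(\zeta,q)<T_n<t_n(\zeta,p)\}\qquad\text{and}\qquad \mu(I_n).$$
We denote their mean lengths under $P_\theta$ by $\widetilde L_n$ and $L_n$, respectively. In the gamma family the mean is $a$ times the scale parameter and the skewness is $2/\sqrt a$.

We prove the following results in Section 2.
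\begin{enumerate}
\item If $F$ has a log-concave density, then $L_{n+1}<L_n$ for all $n$, $\theta$ and $\alpha\le0.05$.
\item If the skewness is bounded by $B$, then $L_{n+1}<L_n$ for $\alpha<\alpha^*(n,B)$. The threshold is positive for every $n$ and tends to $1$. The same holds for $\widetilde L_n$, when it is finite, once $n+1>B^2/4$.
\item In the gamma family, $\sqrt n\,L_n$ is strictly decreasing for every $\alpha$.
\item For every $\alpha$ and $N$ there is an NEF in which $\widetilde L_1<\dots<\widetilde L_N$.
\end{enumerate}

Without a location or scale pivot there is no formula for $L_n$. We start from the identity of Pratt (1961), which expresses mean length as an integral of coverage probabilities, and reduce monotonicity to an inequality at each parameter point $\eta$.

The following notation refers to such a point. Fix $\eta\in\Theta$, put $m=n+1$, and let
$$Y=\frac{T_m-m\mu(\eta)}{\sqrt m\,\sigma(\eta)}.$$
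The laws of $Y$ form an NEF. We index them as $P^x$, where $x=E^xY$, so that $P^0$ corresponds to $\eta$. Since $\Theta$ is open, $x$ ranges over the interior $J$ of the support of $Y$, and for $y\in J$ the probability $P^x(Y>y)$ increases from $0$ to $1$ with $x$. (See Brown (1986) for the standard theory.) Let $s(x)$ be the standard deviation of $P^x$, so that $s(0)=1$. The natural parameter of $P^x$ and its density with respect to $P^0$ are
$$h(x)=\int_0^x\frac{dv}{s(v)^2},\qquad \Lambda^x(y)=\exp\int_0^x\frac{y-v}{s(v)^2}\,dv .$$
Put
$$K^x(y)=E^x[Y-x;\,Y>y],\quad K=K^0,\quad G(y)=P^0(Y>y),\quad y_u=G^{-1}(u).$$
The confidence limits $M_u$ for $x$ and $H_u$ for $h$ are defined by
$$P^{M_u(y)}(Y>y)=u,\qquad H_u(y)=h(M_u(y)).$$
They increase in $y$ and vanish at $y_u$. The function $(x,w)\mapsto P^x(Y>y_w)$ has continuous partial derivatives $K^x(y_w)/s(x)^2$ and $\Lambda^x(y_w)$. By the implicit function theorem,
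\begin{equation}\label{dens}
\frac{dM_u}{dP^0}(y)=\frac{s(x)^2\Lambda^x(y)}{K^x(y)},\qquad
\frac{dH_u}{dP^0}(y)=\frac{\Lambda^x(y)}{K^x(y)},\qquad x=M_u(y).
\end{equation}
Finally, for $k=n,m$ let
$$A_k(\eta,u)=E_\eta[T_k-k\mu(\eta);\,T_k>t_k(\eta,u)],\qquad
Q_k(u)=\frac{t_k(\eta,u)-k\mu(\eta)}{\sqrt m\,\sigma(\eta)}.$$
The gain from the last observation is measured by
$$D(y)=\frac{\sqrt m}{\sigma(\eta)}\,(A_m-A_n)(\eta,G(y))=m\int_0^{G(y)}(Q_m-Q_n)\,du .$$
Integrals involving $M_u$ or $H_u$ are taken within $J$.

The first inequality in the next lemma is the classical convex ordering of centered sums and of means (for the latter, see Marshall and Proschan (1965)).

\begin{lem}\label{gain}
One has $0\le D\le K$ and $\int D(y)\,dy\ge(1+\sqrt{n/m})^{-1}$.
\end{lem}
\begin{proof}
Let $S_k=T_k-k\mu(\eta)$. Then $A_k(\eta,u)$ is the maximum of $E_\eta[S_k;\mathcal E]$ over events $\mathcal E$ of probability $u$. For $\mathcal E=\{T_n>t_n(\eta,u)\}$, independence gives $E_\eta[S_m;\mathcal E]=A_n$. For $\mathcal E=\{T_m>t_m(\eta,u)\}$, symmetry gives $E_\eta[S_n;\mathcal E]=(n/m)A_m$. Hence $(n/m)A_m\le A_n\le A_m$, which is the first claim.

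Both $Q_n$ and $Q_m$ integrate to zero, so
$$D(y)=m\int_0^1(Q_m-Q_n)\big(1_{\{y<Q_m\}}-1_{\{y<0\}}\big)\,du .$$
Since $\int Q_m^2=1$ and $\int Q_n^2=n/m$, Fubini's theorem and the Cauchy--Schwarz inequality give
$$\int D\,dy=m\int_0^1Q_m(Q_m-Q_n)\,du\ge m\big(1-\sqrt{n/m}\big)=\frac1{1+\sqrt{n/m}}.\qedhere$$
\end{proof}

\begin{lem}\label{crit}
Suppose that at every parameter point, both for the given family and for the family of $-X$,
\begin{equation}\label{C}
\int_{y_p}^\infty D\,(dM_p-dM_q)^+<\int_{y_q}^{y_p}D\,dM_q .
\end{equation}
Then $L_{n+1}<L_n$ whenever $L_n<\infty$. The same statement holds with $H$ and $\widetilde L$ in place of $M$ and $L$.
\end{lem}
\begin{proof}
Let $R_k(\theta,\zeta;u)=P_\theta(T_k>t_k(\zeta,u))$. Take $g=\mu$ in the first case and $g(\zeta)=\zeta$ in the second. By Fubini's theorem the mean length for sample size $k$ is
\begin{equation}\label{pratt}
\int_\Theta\big[R_k(\theta,\zeta;q)-R_k(\theta,\zeta;p)\big]\,dg(\zeta).
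\end{equation}
The reflection $X\mapsto-X$ exchanges the ranges $\zeta>\theta$ and $\zeta<\theta$, so it suffices to treat $\zeta>\theta$.

Direct differentiation gives
\begin{align*}
\partial_\theta R_k(\theta,\eta;u)&=A_k\big(\theta,R_k(\theta,\eta;u)\big),\\
\partial_uR_k(\theta,\eta;u)&=r_k(\theta,\eta;u):=\exp\{(\theta-\eta)t_k(\eta,u)-k\psi(\theta)+k\psi(\eta)\}.
\end{align*}
These derivatives are continuous. Since $R_k(\theta,\eta;\cdot)$ is the inverse of $R_k(\eta,\theta;\cdot)$, we also have $\partial_\eta R_k(\theta,\eta;u)=-A_k(\eta,u)\,r_k(\theta,\eta;u)$. As in the method of variation of constants, differentiate $R_n(\theta,\eta;R_m(\eta,\zeta;u))$ in $\eta$ and integrate from $\theta$ to $\zeta$. With $w=R_m(\eta,\zeta;u)$, the result is
\begin{equation}\label{duh}
(R_n-R_m)(\theta,\zeta;u)=\int_\theta^\zeta r_n(\theta,\eta;w)\,(A_m-A_n)(\eta,w)\,d\eta\ \ge0 .
\end{equation}
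For $\zeta>\theta$ the function $r_n(\theta,\zeta;\cdot)$ is increasing. Thus $R_n(\theta,\zeta;\cdot)$ is convex and vanishes at $0$, whence
\begin{equation}\label{conv}
R_n(\theta,\zeta;q)\le\frac q{q-p}\,\big[R_n(\theta,\zeta;q)-R_n(\theta,\zeta;p)\big].
\end{equation}
So if \eqref{pratt} is finite for $k=n$, the four functions $R_k(\theta,\cdot\,;u)$, with $k=n,m$ and $u=p,q$, are $dg$-integrable on $\zeta>\theta$.

Integrate \eqref{duh} against $dg(\zeta)$ for $u=q$ and $u=p$, change the order of integration, and subtract. In the inner integral, over $\zeta>\eta$, substitute $w=G(y)$. Then $g(\zeta)-g(\eta)$ is a positive multiple of $M_u(y)$ in the first case and of $H_u(y)$ in the second. Hence the part $\zeta>\theta$ of $L_n-L_m$ is the integral over $\eta>\theta$ of a positive multiple of
$$\int_{y_q}^\infty\omega D\,dM_q-\int_{y_p}^\infty\omega D\,dM_p,\qquad \omega(y)=r_n(\theta,\eta;G(y)).$$
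The weight $\omega$ is positive and decreasing. This difference is therefore at least $\omega(y_p)$ times the right side of \eqref{C} minus its left side, which is positive. The argument for $H$ is identical.
\end{proof}

The next two lemmas assume that the skewness is bounded by $B$. This is the self-concordance condition of Nesterov and Nemirovskii (1994), and the comparisons of variances below are of the kind used in that theory. Since $s'(x)$ is half the skewness of $P^x$,
$$|s'(x)|\le b:=\frac B{2\sqrt m}.$$
Put $\tau(x,y)=\min\{P^x(Y>y),P^x(Y\le y)\}$.

\begin{lem}\label{tail}
{\rm(a)} For $x,y\in J$,
$$s(x)\le s(y)+b|x-y|\le e\,\tau(x,y)^{-b^2}s(y).$$
Moreover, $L_k<\infty$ for all $k\ge1$.

{\rm(b)} Suppose that $P^x(Y>x)\ge p$ for all $x$. Then for $y>y_p$ one has $0<M_p(y)\le y$ and
\begin{equation}\label{logp}
\log\frac p{G(y)}\ge\int_0^{M_p(y)}\frac{y-x}{s(x)^2}\,dx .
\end{equation}
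Furthermore, $\int_{y_p}^\infty K\,dM_p\le p\,\Omega(b)$, where
$$\Omega(b)=\int_0^\infty2r\,(1+br)^{1/b^2}e^{-r/b}\,dr$$
is finite and increasing in $b$.
\end{lem}
\begin{proof}
(a) The first inequality follows from $|s'|\le b$. The second follows from Chernoff's bound:
\begin{align*}
\log\frac1{\tau(x,y)}\ge\int_x^y\frac{y-v}{s(v)^2}\,dv
&\ge\int_0^{|x-y|}\frac{v\,dv}{(s(y)+bv)^2}\\
&\ge\frac1{b^2}\Big[\log\Big(1+\frac{b|x-y|}{s(y)}\Big)-1\Big].
\end{align*}
Taking $x=M_p(y)$ or $M_q(y)$ and using $s(y)\le1+b|y|$, we see that the confidence limits grow at most linearly in $|y|$. This argument works for any sample size, including $1$, so every $L_k$ is finite.

(b) Let $M=M_p(y)$. From $P^M(Y>y)=p\le P^M(Y>M)$ we get $M\le y$, and likewise $y_p\ge0$. Inequality \eqref{logp} follows by integrating
$$\frac{\partial}{\partial x}\log P^x(Y>y)=\frac{E^x[Y\mid Y>y]-x}{s(x)^2}\ge\frac{y-x}{s(x)^2}.$$
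Put $r=\sqrt{yM}\ge M$. With $x=Mw$ and $s(x)\le1+bx$, the right side of \eqref{logp} is at least
$$\int_0^1\frac{r^2-M^2w}{(1+bMw)^2}\,dw\ge\int_0^1\frac{r^2(1-w)}{(1+brw)^2}\,dw=\frac{br-\log(1+br)}{b^2}=:j_b(r).$$
The function $j_b(r)$ increases in $r$ and decreases in $b$. As $G(Y)$ is uniform under $P^0$, for every $r>0$
$$P^0\big(Y>y_p,\ YM_p(Y)>r^2\big)\le p\,e^{-j_b(r)}.$$
Therefore
$$\int_{y_p}^\infty K\,dM_p=E^0[YM_p(Y);\,Y>y_p]\le p\int_0^\infty2re^{-j_b(r)}\,dr=p\,\Omega(b).\qedhere$$
\end{proof}

\begin{lem}\label{bulk}
There are constants $c,C>0$, depending only on $B$, such that for $x,y\in J$ and $\tau=\tau(x,y)$,
$$c\le P^x(Y>x)\le1-c,\quad E^x(Y-x)^4\le Cs(x)^4,\quad K^x(y)\le Cs(x)\,\tau\log(1/\tau),$$
and for $0<v<1/2$,
\begin{equation}\label{local}
\int_{y_{1-v}}^{y_v}D\,dP^0\ge c\,(1-2v)^2\sqrt v .
\end{equation}
\end{lem}
\begin{proof}
Let $W$ be the standardized sum of one or more observations at any parameter point, and let $\kappa$ be its cumulant generating function. Then $\kappa''(0)=1$ and $|((\kappa'')^{-1/2})'|\le B/2$. Thus $\kappa''\le4$ and $\kappa(\lambda)\le2\lambda^2$ on the part of $[-1/B,1/B]$ where $\kappa$ is finite. That part is the whole interval, because the domain of $\kappa$ is open and so $\kappa\to\infty$ at a finite endpoint. Hence $Ee^{|W|/B}\le2e^{2/B^2}$.

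This bounds $EW^4$. Jensen's inequality gives $E[\,|W|\mid\mathcal E]\le B\log(2e^{2/B^2}/P(\mathcal E))$, which yields the bound on $K^x$. Also $EW_+=EW_-\ge\frac12(EW^4)^{-1/2}$ by H\"older's inequality. By the Paley--Zygmund inequality there is $c_0\in(0,1)$, depending only on $B$, with $P(W\ge c_0)\ge c_0$ and $P(W\le-c_0)\ge c_0$.

It remains to prove \eqref{local}. Under $P^0$ write $Y=Y_1+\xi$, where $\xi$ is the centered contribution of the last observation. Let $G_1$ be the survival function of $Y_1$, and put $U_y=G_1(y-\xi)$, so that $EU_y=G(y)$. For every real $z$,
$$\int_0^uQ_n(w)\,dw+uz=\int_{\mathbb R}\big[\min(G_1(y-z),u)-u1_{\{y<0\}}\big]\,dy .$$
Average over $z=\xi$ and subtract from the analogous formula for $Q_m$ and $G$ with $z=0$. This gives
\begin{align*}
\frac{D(y_u)}m&=\int_{\mathbb R}\big[\min(EU_y,u)-E\min(U_y,u)\big]\,dy\\
&=\int_{\mathbb R}\min\{E(U_y-u)_+,\,E(u-U_y)_+\}\,dy\\
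&\ge c_0\int_{\mathbb R}\min\{(G_1(y-\delta)-u)_+,\,(u-G_1(y+\delta))_+\}\,dy,
\end{align*}
where $\delta=c_0/\sqrt m$. Let $\bar G=\min(1-v,\max(v,G_1))$ and $d(y)=\bar G(y-\delta)-\bar G(y+\delta)$. Integrating over $u\in(v,1-v)$ shows that the left side of \eqref{local} is at least $\frac14mc_0\int d(y)^2\,dy$.

Now $\int d(y)\,dy=2\delta(1-2v)$. By Chebyshev's inequality, $d$ vanishes outside an interval of length $2v^{-1/2}+2\delta\le4v^{-1/2}$. The Cauchy--Schwarz inequality gives $\int d(y)^2\,dy\ge\delta^2(1-2v)^2\sqrt v$, and \eqref{local} follows.
\end{proof}

For log-concave densities we need explicit constants.

\begin{lem}\label{lc}
Let $Z$ have a log-concave density $f$ and variance $s^2$, and put $K_Z(z)=E[Z-EZ;\,Z>z]$. Let $p\le1/40$ and $P(Z<z_-)=P(Z>z_+)=p$. Then $P(Z>EZ)\ge1/e$,
$$\int_{z\notin(z_-,z_+)}K_Z(z)\,dz\le\frac{2p(1+\ell)}{1+\log2}\,s^2,\qquad\text{and}\qquad
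\frac{K_Z(z_\pm)}{f(z_\pm)}\le\frac{\ell}{q^2}\,s^2 .$$
\end{lem}
\begin{proof}
Define $\phi$ by $P(Z>\phi(v))=e^{-v}$, so that $Z=\phi(\xi)$ with $\xi$ standard exponential. The derivative $\phi'$ is the reciprocal of the hazard rate, so $\phi$ is concave. By Jensen's inequality $EZ\le\phi(1)$, which gives the well-known first claim.

For a function $\chi$ put $k_\chi(v)=E\chi(v+\xi)-E\chi(\xi)$. Then $\Cov(\chi(\xi),1_{\{\xi>v\}})=e^{-v}k_\chi(v)$. If $\chi$ is concave and nondecreasing, then $k_\chi$ is concave and $k_\chi(0)=0$, so $k_\chi(v)/v$ is nonnegative and nonincreasing. We have
$$\frac{K_Z}{f}(\phi(v))=k_\phi(v)\phi'(v),\qquad
\int_{\phi(v)}^\infty K_Z\,dz=\int_v^\infty\frac{k_\phi(w)\phi'(w)}w\;we^{-w}\,dw .$$
The fraction in the last integrand is nonincreasing. Hence
$$\frac{\int_{z_+}^\infty K_Z\,dz}{\int_{\phi(\log2)}^\infty K_Z\,dz}\le\frac{\int_\ell^\infty we^{-w}\,dw}{\int_{\log2}^\infty we^{-w}\,dw}=\frac{2p(1+\ell)}{1+\log2}.$$
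Here $\phi(\log 2)$ is the median. Together with the same inequality for $-Z$ and the identity $\int_{\mathbb R}K_Z\,dz=s^2$, this proves the second claim.

By reflection it suffices to prove the third claim at $z_+=\phi(\ell)$. Let $\lambda=\phi'(\ell)$ and $\rho=E\phi(\ell+\xi)-\phi(\ell)\le\lambda$. Write $\phi=\lambda\phi_0+\phi_1+\phi_2$, where $\phi_0(v)=\min(v,\ell)$ and $\phi_2=(\phi-\phi(\ell))_+$. Then $\phi_1$ is concave and nondecreasing. With all functions evaluated at $\xi$,
\begin{gather*}
V_0:=\Var\phi_0=1-2p\ell-p^2,\qquad \Cov(\phi_0,\phi_2)=p\rho(\ell-q),\\
\Cov(\phi_0,\phi_1)=\int_0^\ell e^{-v}k_{\phi_1}(v)\,dv\ge(q-p\ell)\frac{k_{\phi_1}(\ell)}\ell .
\end{gather*}
Also $k_\phi(\ell)=\lambda(\ell-q)+k_{\phi_1}(\ell)+q\rho$ and $s^2\ge\lambda^2V_0+2\lambda\Cov(\phi_0,\phi_1+\phi_2)$. Using $V_0=2(q-p\ell)-q^2=q^2-2p(\ell-q)$, we obtain
$$\frac{s^2}\lambda-\frac{q^2k_\phi(\ell)}\ell\ge\frac{V_0\,k_{\phi_1}(\ell)}\ell+(\lambda-\rho)\Big[\frac{q^3}\ell-2p(\ell-q)\Big].$$
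The bracket is positive, because $2p\ell^2<0.7<q^3$ for $p\le1/40$. Thus $\lambda k_\phi(\ell)\le s^2\ell/q^2$.
\end{proof}

The last lemma concerns the quantile $\gamma_{\nu;u}$ of order $u$ of $Gamma(\nu,1)$. We use the standardization of the log-gamma law from Prentice (1974).

\begin{lem}\label{gam}
Let $w_u(\nu)=\sqrt\nu\,\log(\gamma_{\nu;u}/\nu)$ for $\nu>0$. Then $w_u$ is strictly increasing. If $u<v$ and $u+v\le1$, then $w_v-w_u$ is nonincreasing.
\end{lem}
\begin{proof}
Let $Z=\log(X/\nu)$, where $X\sim Gamma(\nu,1)$, and let $x_u=w_u/\sqrt\nu$ be its quantiles. The density $f$ of $Z$ is proportional to $e^{-\nu\phi(x)}$, where now $\phi(x)=e^x-1-x$. Put
$$\chi(x)=x\phi'(x)-2\phi(x)=(x-2)e^x+x+2 .$$
This function is strictly increasing, and the derivative of $-\nu\phi(w/\sqrt\nu)$ in $\nu$ is $\frac12\chi(w/\sqrt\nu)$. Differentiating $P(\sqrt\nu Z\le w_u)=u$ gives
$$w_u'(\nu)=\frac{\sqrt\nu}2\,V(x_u),\qquad V(x)=\frac1{f(x)}\int_{-\infty}^x\big(E\chi(Z)-\chi(z)\big)f(z)\,dz>0 .$$
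This proves the first claim. It remains to show that $V(x_u)\ge V(x_v)$.

We first show that
\begin{equation}\label{qc}
V(x')\le\max\{V(x),V(x'')\}\qquad\text{for }x<x'<x''.
\end{equation}
For real $\kappa$, the function $N=f\cdot(V-\kappa)$ tends to $0$ at $\pm\infty$, and $N'/f$ has the form $c_1-x+(c_2-x)e^x$. The second derivative of this expression has one zero, so $N'$ has at most three zeros. The signs of $N'$ near $\pm\infty$ show that $N>0$ there. If \eqref{qc} failed, then for a suitable $\kappa$ the function $N$ would take the signs $+,-,+,-,+$ in turn. Then $N'$ would have at least five zeros, a contradiction.

Next, for $t>0$ let $x_-<0<x_+$ be the solutions of $\phi(x)=t$, and put $\Delta(t)=x_+-x_-$. Then $e^{x_+}-e^{x_-}=\Delta$, so $e^{x_-}=\Delta/(e^\Delta-1)$ and
\begin{align*}
t&=\frac\Delta2\coth\frac\Delta2-1+\log\frac{\sinh(\Delta/2)}{\Delta/2}\\
&=\sum_{k\ge1}\Big[\frac{2\Delta^2}{\Delta^2+4\pi^2k^2}+\log\Big(1+\frac{\Delta^2}{4\pi^2k^2}\Big)\Big].
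\end{align*}
As a function of $\Delta^2$, the series has positive first and negative second derivative. Hence $(\Delta^2)''(t)>0$. Since $\Delta'=1/|\phi'(x_-)|+1/\phi'(x_+)$,
$$E[\chi(Z)\mid\phi(Z)=t]=\Delta/\Delta'-2t .$$
The derivative of the right side is $-(\Delta^2)''/(2\Delta'^2)<0$. As $f(x_-)=f(x_+)$, it follows that
$$f(x_+)\,[V(x_-)-V(x_+)]=E[\chi(Z)-E\chi(Z);\ \phi(Z)\le t]>0 .$$
By \eqref{qc}, $V(x)\ge V(x_-)$ for all $x<x_-$. Thus $V$ is nonincreasing on $(-\infty,0]$, which settles the case $x_v\le0$.

If $x_v>0$, choose $t$ so that $x_+=x_v$. At every level $t$ we have $e^{x_+}+e^{x_-}=\Delta\coth(\Delta/2)>2$, that is, $|\phi'(x_-)|<\phi'(x_+)$. Using $\phi$ as the variable of integration in both tails, we get $P(Z<x_-)>P(Z>x_+)=1-v\ge u$. So $x_u<x_-$ and $V(x_u)\ge V(x_-)>V(x_v)$.
\end{proof}

\section{Mean Length of Confidence Intervals}
\subsection{Confidence Interval for the Mean of a Log-Concave Population}
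Suppose that $F$ has a log-concave density. This covers the gamma families with $a\ge1$ and the truncated normal families. It also covers the families generated by the uniform, logistic, Laplace and hyperbolic secant laws.

\begin{thm}\label{T1}
If $F$ has a log-concave density and $\alpha\le0.05$, then $L_{n+1}<L_n<\infty$ for all $n\ge1$ and all $\theta\in\Theta$.
\end{thm}
\begin{proof}
Log-concavity is preserved by reflection, exponential tilting and convolution. A centered log-concave variable $Z$ satisfies $EZ^3\le2(EZ^2)^{3/2}$ (Bubeck and Eldan (2015), Lemma 2). So we may take $B=2$ and $b=m^{-1/2}$, and $L_n<\infty$ by Lemma \ref{tail}(a). We verify \eqref{C}.

By Lemma \ref{lc}, $P^x(Y>x)\ge1/e>p$. By Lemmas \ref{gain} and \ref{tail}(b), the left side of \eqref{C} is at most $p\,\Omega_m$, where
$$\Omega_m=\Omega(m^{-1/2})=2m\int_0^\infty t(1+t)^me^{-mt}\,dt .$$
This sequence decreases, with $\Omega_2=9/2$, $\Omega_3=106/27$ and $\Omega_4=231/64$.

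For $x=M_q(y)$ we have $P^x(Y<y)=p$. Hence \eqref{dens} and Lemma \ref{lc} give $M_q'(y)\ge q^2/\ell$. By Lemmas \ref{gain} and \ref{lc}, the right side of \eqref{C} is at least
$$\frac{q^2}\ell\Big[\int D\,dy-\int_{y\notin(y_q,y_p)}K\,dy\Big]\ge\frac{q^2}\ell\Big[\frac1{1+\sqrt{n/m}}-\frac{2p(1+\ell)}{1+\log2}\Big].$$
On $(0,1/40]$ the function $q^2/(p\ell)$ decreases and $p(1+\ell)$ increases. Evaluating at $p=1/40$, where $\ell=3.6888\ldots$, gives
$$\frac{q^2}{p\ell}>10.3,\qquad \frac{2p(1+\ell)}{1+\log2}<0.139 .$$
After division by $p$, inequality \eqref{C} therefore follows from
\begin{align*}
m=2:&\quad 10.3\,(0.585-0.139)>4.59>9/2,\\
m=3:&\quad 10.3\,(0.550-0.139)>4.23>106/27,\\
m\ge4:&\quad 10.3\,(0.500-0.139)>3.71>231/64.\qedhere
\end{align*}
\end{proof}

\subsection{Confidence Intervals in Families with Bounded Skewness}
The next theorem has the form of the theorem of Kagan and Malinovsky, with the gamma shape replaced by a bound on the skewness. It requires no unimodality, and $F$ need not have a density.

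\begin{thm}\label{T2}
For every $B>0$ there are numbers
$$0<\alpha^*(1,B)\le\alpha^*(2,B)\le\dots\le1,\qquad \lim_{n\to\infty}\alpha^*(n,B)=1,$$
with the following property. In every family with skewness bounded by $B$, for all $\theta\in\Theta$, $n\ge1$ and $\alpha<\alpha^*(n,B)$,
$$L_{n+1}<L_n<\infty .$$
If in addition $n+1>B^2/4$ and $\widetilde L_n<\infty$, then $\widetilde L_{n+1}<\widetilde L_n$.
\end{thm}
\begin{proof}
The class of families is closed under reflection. By Lemmas \ref{crit} and \ref{tail}(a), it suffices to prove \eqref{C}, uniformly in the family and in $\eta$, in two ranges:
\begin{enumerate}
\item[(i)] for all $n$ and all $p\le p_0$, where $p_0>0$ depends only on $B$;
\item[(ii)] for $p\in[p_0,p_1]$ and all large $n$, for any given $p_1<1/2$.
\end{enumerate}
Statements about $H$ are made only for $m>B^2/4$. In that case $b\le b_0<1$, where $b_0=B/(2\sqrt{m_0})$ and $m_0$ is the least integer exceeding $B^2/4$. Fix $\kappa=(1+b_0^2)/2\in(b_0^2,1)$. Below, $c$ and $C$ denote positive constants depending only on $B$.

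(i) Take $p<1/4$ and smaller than the constant $c$ of Lemma \ref{bulk}. Let $y\in[y_{3/4},y_{1/4}]$. Then $|y|\le2$ by Chebyshev's inequality, so $s(y)\le C$. Lemma \ref{tail}(a) with $x=0$ gives $s(y)\ge c$.

Now let $x=M_q(y)>0$. Since $P^x(Y\le y)=p\le P^x(Y\le x)$, we have $x\ge y$. By Lemma \ref{bulk},
$$p(x-y)\le E^x[x-Y;\,Y\le y]=K^x(y)\le Cs(x)\,p\ell .$$
Thus $s(y)\le s(x)+b(x-y)\le C\ell s(x)$. Together with Lemma \ref{tail}(a) this gives
$$c/\ell\le s(x)\le Cp^{-b^2}.$$
Also $\Lambda^x(y)\ge E^0[\Lambda^x(Y);\,Y\le y]=p$, because $\Lambda^x$ is increasing. Inserting these bounds in \eqref{dens} and using \eqref{local} with $v=1/4$, we get
\begin{equation}\label{low}
\int_{y_q}^{y_p}D\,dM_q\ge\frac c{\ell^2},\qquad \int_{y_q}^{y_p}D\,dH_q\ge\frac{c\,p^{b_0^2}}\ell .
\end{equation}
For $M$, the left side of \eqref{C} is at most $p\,\Omega(B/2)$ by Lemmas \ref{gain} and \ref{tail}(b). So \eqref{C} holds for small $p$.

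For $H$, let $y>y_p$ and $x=M_p(y)\le y$. As a function of $h$, the quantity $1/s$ has derivative $-s'$, so $s(v)\ge1/(1+b_0h(v))$ for $v\ge0$. By \eqref{logp}, integration by parts and the substitution $\lambda=h(v)$,
\begin{align*}
\log\frac p{G(y)}\ge\int_0^x\frac{x-v}{s(v)^2}\,dv=\int_0^xh(v)\,dv
&\ge\int_0^{H_p(y)}\frac{\lambda\,d\lambda}{(1+b_0\lambda)^2}\\
&\ge\frac{\log(1+b_0H_p(y))-1}{b_0^2}.
\end{align*}
Lemma \ref{bulk} now gives
\begin{equation}\label{Htail}
K(y)\le CG(y)^\kappa\le Cp^\kappa\,(1+H_p(y))^{-\kappa/b_0^2}.
\end{equation}
Since $\kappa>b_0^2$, we obtain $\int_{y_p}^\infty K\,dH_p\le Cp^\kappa$. For small $p$ this is less than the second bound in \eqref{low}.

(ii) If the assertion were false, \eqref{C} would fail along a sequence of families, points $\eta$, sample sizes $n\to\infty$ and values $p\to p_*\in(0,1/2)$. Along this sequence $b\to0$. By the fourth moment bound and the Berry--Esseen theorem, $(Y-x)/s(x)$ is asymptotically standard normal under $P^x$, uniformly in $x$. In particular, $J$ eventually contains any bounded set, and the hypothesis of Lemma \ref{tail}(b) eventually holds. Then so does \eqref{Htail}.

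Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Uniformly on bounded sets,
$$s(x)\to1,\quad h(x)\to x,\quad \Lambda^x(y)\to e^{xy-x^2/2},\quad K^x(y)\to\varphi(x-y),$$
and $M_u(y)-y-\Phi^{-1}(u)\to0$ for $u=p,q$. Hence both densities in \eqref{dens} converge to $1/\varphi(y)$ uniformly on bounded sets, for $u=p$ as well as for $u=q$. By \eqref{local} with $v=p$, the right side of \eqref{C} stays bounded away from zero.

Split the left side of \eqref{C} at a large fixed point $z$. The part over $(y_p,z]$ tends to zero, because $D\le K\le1$ and the two densities have the same limit. For $M$, the remaining part is at most
$$\int_z^\infty K\,dM_p\le E^0[YM_p(Y);\,Y>z]\le E^0[Y^2;\,Y>z]\le C/z^2 .$$
For $H$, it is at most $C(1+H_p(z))^{1-\kappa/b_0^2}$ by \eqref{Htail}, and $H_p(z)\to z+\Phi^{-1}(p_*)$. Letting $z\to\infty$ shows that the left side of \eqref{C} tends to zero. This is a contradiction.
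\end{proof}

For log-concave $F$ we have $B=2$, so the condition $n+1>B^2/4$ always holds. There is thus an absolute constant $\alpha^*(1,2)>0$ such that, for smaller $\alpha$, the length $\widetilde L_n$ is strictly decreasing wherever it is finite, in every log-concave family.

\subsection{Confidence Interval for the Gamma Scale Parameter}
Let the population be $Gamma(a,\beta)$ with known shape $a$. Let $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2<1$. The interval $(T_n/\gamma_{na;1-\alpha_2},\ T_n/\gamma_{na;\alpha_1})$ for $\beta$ has mean length
$$L_n^{\beta}=\beta\Big(\frac{na}{\gamma_{na;\alpha_1}}-\frac{na}{\gamma_{na;1-\alpha_2}}\Big).$$
The next theorem is an analogue for intervals of the result of Kagan et al.\ (2013) that $n$ times the variance of a Pitman estimator is nonincreasing.

\begin{thm}\label{T3}
For every $a>0$, the sequence $\sqrt n\,L_n^\beta$ is strictly decreasing if and only if $\alpha_1\le\alpha_2$. In particular, the equal-tailed interval satisfies
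$$L_{n+1}^\beta<\Big(\frac n{n+1}\Big)^{1/2}L_n^\beta\qquad\text{for all }n\ge1\text{ and }0<\alpha<1 .$$
The exponent $1/2$ cannot be increased.
\end{thm}
\begin{proof}
Put $\nu=na$, $u=\alpha_1$, $v=1-\alpha_2$ and $z_u=\Phi^{-1}(u)$. In the notation of Lemma \ref{gam},
$$\frac{\sqrt\nu\,L_n^\beta}\beta=\exp\Big(-\frac{w_u+w_v}{2\sqrt\nu}\Big)\cdot2\sqrt\nu\,\sinh\frac{w_v-w_u}{2\sqrt\nu}.$$
Suppose that $u+v\le1$. By Lemma \ref{gam} and the central limit theorem, $-(w_u+w_v)$ decreases strictly to $-(z_u+z_v)\ge0$. So the first factor is strictly decreasing in $\nu$. For $\delta>0$, the quantity $\sqrt\nu\sinh(\delta/\sqrt\nu)$ increases in $\delta$ and decreases in $\nu$. By Lemma \ref{gam}, the second factor also decreases.

The Cornish--Fisher expansion $\gamma_{\nu;u}=\nu+z_u\sqrt\nu+(z_u^2-1)/3+O(\nu^{-1/2})$ gives
$$\frac{\sqrt\nu\,L_n^\beta}\beta=z_v-z_u+\frac{2(z_u^2-z_v^2)}{3\sqrt\nu}+O(1/\nu).$$
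The limit is positive, so no larger exponent is possible. If $u+v>1$, then $z_v>|z_u|$. The sequence is then eventually below its limit and cannot be decreasing.
\end{proof}

Without the factor $\sqrt n$, monotonicity of the equal-tailed length at all levels already follows from two known results. Saunders and Moran (1978) showed that $\gamma_{\nu;v}/\gamma_{\nu;u}$ decreases in $\nu$ for $u<v$, and Berg and Pedersen (2006) showed that $\nu/\gamma_{\nu;1/2}$ decreases. One applies these to the three factors of $(\nu/\gamma_{\nu;1/2})(\gamma_{\nu;1/2}/\gamma_{\nu;p})(1-\gamma_{\nu;p}/\gamma_{\nu;q})$. Theorem \ref{T3} adds the sharp rate and the exact condition on the tails.

Taking $a=1/2$ shows that $\sqrt{n-1}$ times the mean length of the chi-squared interval for a normal variance is strictly decreasing at every level.

\subsection{Confidence Interval for the Natural Parameter}
The open problem of Kagan and Malinovsky (2013, Section 3) asks whether $\widetilde L_n$ decreases in every NEF. Let $F_a$ be the law of the difference of two independent $Gamma(a,1)$ variables. It generates the family with
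$$\psi(\theta)=-a\log(1-\theta^2),\qquad \Theta=(-1,1).$$

\begin{thm}\label{T4}
Let $0<\alpha<1$ and $N\ge2$. For all sufficiently small $a$, the family generated by $F_a$ satisfies $\widetilde L_1<\widetilde L_2<\dots<\widetilde L_N$ at $\theta=0$.
\end{thm}
\begin{proof}
For fixed $\alpha$, the length $\widetilde L_n$ at $\theta=0$ depends only on $\nu=na$. Let $\nu\to0$. Under $P_0$ the sum $T_n$ is the difference of two independent $Gamma(\nu,1)$ variables, so
$$P_0(|T_n|\le\nu^2)\ge\Big(\frac{e^{-\nu^2}\nu^{2\nu}}{\Gamma(\nu+1)}\Big)^2\to1 .$$
If $|\zeta|\le1-\nu^2$ and $|T_n|\le\nu^2$, the likelihood ratio $(1-\zeta^2)^\nu e^{\zeta T_n}$ is at least $\nu^{2\nu}e^{-\nu^2}$, which tends to $1$. Hence for small $\nu$ we have $P_\zeta(|T_n|\le\nu^2)>q$ for all such $\zeta$. The event $\{\zeta\in I_n\}$ is then contained in $\{|T_n|\le\nu^2\}$. Uniformly in $|\zeta|\le1-\nu^2$,
$$P_0(\zeta\in I_n)=(1-\zeta^2)^{-\nu}E_\zeta[e^{-\zeta T_n};\,\zeta\in I_n]=(1-\alpha)(1-\zeta^2)^{-\nu}(1+O(\nu^2)).$$
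The remaining values of $\zeta$ contribute $O(\nu^2)$ to the integrals of both $P_0(\zeta\in I_n)$ and $(1-\zeta^2)^{-\nu}$. By \eqref{pratt},
\begin{align*}
\widetilde L_n&=(1-\alpha)\int_{-1}^1(1-\zeta^2)^{-\nu}\,d\zeta+O(\nu^2)\\
&=(1-\alpha)\,[\,2+4(1-\log2)\,\nu\,]+O(\nu^2).
\end{align*}
Thus $\widetilde L_{n+1}-\widetilde L_n=4(1-\alpha)(1-\log2)\,a+O(N^2a^2)$ for $n<N$, and this is positive for small $a$.
\end{proof}

At the usual levels such an increase is necessarily small. For $\zeta>\theta$ and $k\ge n$, the integrand of \eqref{pratt} is at most $R_k(\theta,\zeta;q)\le R_n(\theta,\zeta;q)$, by \eqref{duh}. Inequality \eqref{conv} and reflection then give
$$\widetilde L_k\le\frac{2-\alpha}{2-2\alpha}\,\widetilde L_n,\qquad L_k\le\frac{2-\alpha}{2-2\alpha}\,L_n\qquad(k\ge n),$$
with no assumption on the skewness. At the $95\%$ level the factor is less than $1.027$.

\section{Open Problems}
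The bound $0.05$ in Theorem \ref{T1} comes from our estimates, and we have not computed the thresholds in Theorem \ref{T2}. Does Theorem \ref{T1} hold for every $\alpha\in(0,1)$?

The example in Theorem \ref{T4} uses the fact that $\Theta$ is bounded while most of its points are nearly indistinguishable. It gives no counterexample for the mean. Is there an absolute constant $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, the length $L_n$ is nonincreasing even when the skewness is unbounded?

\end{document}
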